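# The FAPINV Preconditioner Can Cube the Condition Number of a Stieltjes Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The forward FAPINV algorithm is known to be free from breakdown for H-matrices. We determine how far this guarantee extends to the quality of the approximate inverse $G$, computed with the standard pivots in the given ordering. For every Stieltjes matrix $A$ and every drop tolerance, we prove that $\kappa(GA)\le 30\,\kappa(A)^3$. For each fixed tolerance in $(0,1/2)$ the exponent 3 is attained, even with unit diagonal, and preconditioned CG needs order $\kappa(A)^{3/2}$ iterations in the worst case. For each tolerance in $(0,1)$ we also construct nonsymmetric tridiagonal M-matrices of order $n$, with condition number bounded independently of $n$, on which preconditioned GMRES can stagnate for $n/5-1$ steps. In all the examples the ILU factorization delivered by the same run is exact. The results on $G$ also hold for the AINV algorithm.

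## 1. Introduction

Let a sparse nonsingular system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\tag{1}$$

be solved by a preconditioned Krylov subspace method. An incomplete LU (ILU) preconditioner has the form $M=LPU\approx A$, and a factored approximate inverse has the form $G=ZDW\approx A^{-1}$. Here $L,W,U^T,Z^T$ are unit lower triangular and $P,D$ are diagonal.

The theory of both types is built on the following classes. A nonsingular matrix with nonpositive off-diagonal entries and nonnegative inverse is an M-matrix. A symmetric M-matrix is called a Stieltjes matrix, and is positive definite. The comparison matrix $\hat A$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$, and $A$ is an H-matrix when $\hat A$ is an M-matrix.

Meijerink and van der Vorst [11] proved two facts about ILU factorizations of M-matrices: they exist, and they give convergent splittings. Manteuffel [10] carried existence over to H-matrices. For the AINV algorithm, existence for H-matrices is due to Benzi, Meyer and Tůma [2, 3]. The closely related FAPINV algorithm goes back to Luo [9] and Zhang [15]; see [14] for the relation between the two. Lee and Zhang [8] proved existence of its backward version for M-matrices. Salkuyeh, Rafiei and Roohani [13] proved existence of the forward version, FFAPINV, for H-matrices. They also collected its multipliers into an ILU preconditioner, named ILUFF.

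These results on AINV and FAPINV do not say how good $G$ is. The closest quantitative work concerns the residual between the direct and the inverse factors. Bollhöfer and Saad [4] relate it to the drop tolerance, and Kopal, Rozložník and Tůma [7] control it by adaptive dropping. We know of no earlier determination of the worst case of $\kappa(GA)$ in terms of $\kappa(A)$.

In this paper we show that, for Stieltjes matrices and any fixed tolerance $\tau\in(0,1/2)$, this worst case has order $\kappa(A)^3$. The loss is also visible in the iteration count: the worst case for the conjugate gradient (CG) method rises from order $\kappa(A)^{1/2}$ without preconditioning to order $\kappa(A)^{3/2}$ with $G$. For nonsymmetric M-matrices, no bound in terms of $\kappa(A)$ and $\tau$ exists for the number of preconditioned GMRES iterations. In our examples every multiplier and every pivot is computed exactly, so that sharper estimates of these quantities cannot remove the difficulty.

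Section 2 recalls the algorithm. The upper bound is proved in Section 3 and the matching lower bounds in Section 4. Section 5 treats GMRES, and Section 6 concludes the paper.

## 2. A review of the FFAPINV algorithm

We work in exact arithmetic and do not reorder $A$. Matrix inequalities and absolute values are entrywise, and $\|\cdot\|$ is the 2-norm. Thus $|X|\le Y$ implies $\|X\|\le\|Y\|$. We put $\kappa(A)=\|A\|\|A^{-1}\|$. When $A$ and $G$ are symmetric positive definite, $\kappa(GA)$ denotes, as usual, $\lambda_{\max}(GA)/\lambda_{\min}(GA)$.

Fix $0<\tau<1$, and let "drop" replace by zero each entry of modulus less than $\tau$. We write $w_j$ for row $j$ of $W$ and $z_j$ for column $j$ of $Z$. Row $j$ and column $j$ of $A$ are $A_{j*}$ and $A_{*j}$.

**Algorithm 1: FFAPINV, with the ILUFF factors [13]**

1. For $j=1,\dots,n$ Do
2. $\quad L_{ji}:=\operatorname{drop}(d_iA_{j*}z_i)$ and $U_{ij}:=\operatorname{drop}(d_iw_iA_{*j})$, for $i<j$
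3. $\quad w_j:=\operatorname{drop}\big(e_j^T-\sum_{i<j}L_{ji}w_i\big)$ and $z_j:=\operatorname{drop}\big(e_j-\sum_{i<j}U_{ij}z_i\big)$
4. $\quad p_j:=w_jA_{*j}$ and $d_j:=1/p_j$
5. EndDo
6. Return $G=ZDW$ and $M=LPU$, where $P=\operatorname{diag}(p_j)$ and $D=P^{-1}$

For symmetric $A$ we have $U=L^T$ and $Z=W^T$. On a block diagonal matrix the algorithm treats each block separately.

There are two common variants. In [13, Algorithm 3], the terms of step 3 are added in the order $i=1,\dots,j-1$, with dropping after each term. AINV does the same, but takes the multipliers $L_{ji}=d_i\,wA_{*i}$ and $U_{ij}=d_iA_{i*}z$, where $w$ and $z$ are the current partial sums. Our results on $G$ hold for both variants. The additional checks for the examples are given at the end of Section 5.

The following lemma lets us read off the output of the algorithm in those examples.

**Lemma 1.** *Let $A$ have a symmetric nonzero pattern and an exact factorization $A=LPU$ with positive pivots. Suppose that the nonzero entries of $L$ and $U$ exceed $\tau$ in modulus. Form $W$ and $Z$ from these $L$ and $U$ by step 3, and assume that*

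$$w_{ik}=(L^{-1})_{ik},\qquad z_{ki}=(U^{-1})_{ki}$$

*whenever $k<i$ and $a_{kj}\ne0$ for some $j\ge i$. Then Algorithm 1 computes precisely these $L,P,U,W,Z$. In particular, $M=A$.*

**Proof.** For $j\ge i$, the assumption gives $w_iA_{*j}=(L^{-1}A)_{ij}=p_iU_{ij}$ and $A_{j*}z_i=(AU^{-1})_{ji}=L_{ji}p_i$. The claim follows by induction on $j$. $\square$

## 3. An upper bound for symmetric H-matrices

**Theorem 1.** *Let $A$ be a symmetric H-matrix with positive diagonal part $\Delta$, and let $\delta=\lambda_{\min}(\Delta^{-1/2}\hat A\Delta^{-1/2})$. For every tolerance, $G$ is symmetric positive definite and*

$$\frac{\delta^2}{15}\le\lambda_{\min}(GA)\le\lambda_{\max}(GA)\le\frac2\delta .$$

**Proof.** We prove this for an arbitrary choice of the entries to be dropped, made in the same way for $L,W$ and for $U^T,Z^T$. With these choices fixed, a symmetric diagonal scaling of $A$ changes $GA$ by a similarity. We may therefore assume that $A=I-B$, where $B$ has zero diagonal. Then $\|B\|\le\||B|\|=1-\delta$, so the eigenvalues of $A$ and $\hat A$ lie in $[\delta,2]$.

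Let $\hat A=(I-\hat N)\hat P(I-\hat N)^T$ be the exact factorization, and put $\hat W=(I-\hat N)^{-1}$. Since $\hat A$ is an M-matrix with unit diagonal, $\hat N\ge0$, $\hat W\ge 0$ and $0<\hat p_j\le1$. Hence

$$\|\hat W\|^2\le\|\hat P^{-1/2}\hat W\|^2=\|\hat A^{-1}\|=1/\delta .\tag{2}$$

We begin with a comparison of the kind used in [2, 13]:

$$p_i|L_{ji}|\le\hat p_i\hat N_{ji}\quad(i<j),\qquad |w_j|\le\hat w_j,\qquad \hat p_j\le p_j\le2 .\tag{3}$$

Assume (3) for the rows before $j$. Then

$$p_i|L_{ji}|\le|A_{j*}w_i^T|\le-\hat A_{j*}\hat w_i^T=\hat p_i\hat N_{ji}.$$

For AINV we use an inner induction on $i$ instead. The current partial sum satisfies $|w|\le\hat w:=\hat w_j-\sum_{k=i}^{j-1}\hat N_{jk}\hat w_k$, and entry $i$ of $\hat w$ is zero. So again $|wA_{*i}|\le-\hat w\hat A_{*i}=\hat p_i\hat N_{ji}$.

In either case $|L_{ji}|\le\hat N_{ji}$, and therefore $|w_j|\le e_j^T+\sum_{i<j}\hat N_{ji}\hat w_i=\hat w_j$. Finally, $|p_j-1|\le\sum_{k<j}\hat w_{jk}|a_{kj}|=1-\hat p_j$. This proves (3).

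By (3), $G=W^TP^{-1}W$ is positive definite and $|G|\le\hat A^{-1}$. Thus $\lambda_{\max}(GA)\le2/\delta$.

For the smallest eigenvalue we must control $W^{-1}$. Write

$$LW=I-F,\tag{4}$$

where the strictly lower triangular matrix $F$ records the dropped values. For each $k<j$ there is a set $\mathcal I_{jk}\subseteq\{k,\dots,j-1\}$ of surviving terms such that

$$w_{jk}=-\sum_{i\in\mathcal I_{jk}}L_{ji}w_{ik},\qquad F_{jk}=-\sum_{k\le i<j,\ i\notin\mathcal I_{jk}}L_{ji}w_{ik}.$$

Put $N=|L-I|$. Define a unit lower triangular $V$ and a strictly lower triangular $\Phi$ by

$$v_{jk}=\sum_{i\in\mathcal I_{jk}}N_{ji}v_{ik},\qquad \Phi_{jk}=\sum_{k\le i<j,\ i\notin\mathcal I_{jk}}N_{ji}v_{ik}.$$

Then $|W|\le V$, $|F|\le\Phi$ and $(I-N)V=I-\Phi$. Since $V\ge I$ and $N\le\hat N$,

$$|(I-F)^{-1}|\le(I-\Phi)^{-1}\le V(I-\Phi)^{-1}=(I-N)^{-1}\le\hat W.\tag{5}$$

Also, (3) gives $NP^{1/2}\le\hat N\hat P^{1/2}$, and

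$$\|\hat N\hat P^{1/2}\|\le\|\hat P^{1/2}\|+\|(I-\hat N)\hat P^{1/2}\|\le1+\sqrt2 .$$

Hence $\|LP^{1/2}\|\le1+2\sqrt2$. From (2), (4) and (5),

$$\|G^{-1}\|=\|(I-F)^{-1}LP^{1/2}\|^2\le(1+2\sqrt2)^2/\delta<15/\delta .$$

Therefore $\lambda_{\min}(GA)\ge\lambda_{\min}(G)\lambda_{\min}(A)\ge\delta^2/15$. $\square$

For a Stieltjes matrix, $\delta\ge\lambda_{\min}(A)/\max_i a_{ii}\ge1/\kappa(A)$. This gives the following corollary.

**Corollary 1.** *For every Stieltjes matrix and every tolerance, $\kappa(GA)\le30\,\kappa(A)^3$.*

## 4. Lower bounds for Stieltjes matrices

In this section $0<\tau<1/2$. The letters $c$ and $C$ denote positive constants that depend only on $\tau$ and may change from line to line.

We call a Stieltjes matrix $S$ *admissible with margin $\tau'$*, where $\tau<\tau'\le1$, if Algorithm 1 returns $M=S$ and every nonzero value kept in step 3 is at least $\tau'$. For such a matrix, $GS$ is similar to $XX^T$, and

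$$X=P^{-1/2}WLP^{1/2},\qquad\lambda_{\max}(GS)=\|X\|^2,\qquad \lambda_{\min}(GS)=\|X^{-1}\|^{-2}.\tag{6}$$

The main example has two kinds of columns in $W$. Those of the first kind are never truncated, and those of the second kind are truncated after a bounded number of rows. Each dropped value lies in a row whose own column is of the second kind. As a result, the errors accumulate in $W^{-1}$ without decay.

We need numbers $q,y$ and an integer $\nu\ge1$ such that, with $r=1-q$,

$$0<q<\tau<qy,\qquad r^{\nu+1}<\tau<r^\nu/y .\tag{7}$$

For the tolerance $\tau=0.1$ used in [13], one may take $q=0.096$, $y=1.05$ and $\nu=22$.

In general, let $\nu$ be the largest integer with $(1-\tau)^\nu\ge\tau$. For $q$ slightly below $\tau$ we have $r^{\nu+1}<\tau$, and we claim that $qr^\nu>\tau^2$. If $(1-\tau)^\nu>\tau$, this follows by continuity. If $(1-\tau)^\nu=\tau$, then $\nu\ge2$, and Bernoulli's inequality gives $\tau>1/(\nu+1)$. Thus $q(1-q)^\nu$ is strictly decreasing near $q=\tau$, and the claim again holds. Any $y\in(\tau/q,\,r^\nu/\tau)$ now satisfies (7). Note that $y>1$ and $r>q$.

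Let $m\ge\nu+2$ and $0<\varepsilon\le1$. Label $3m$ unknowns in the order $h_1,s_1,t_1,\dots,h_m,s_m,t_m$, and define the symmetric matrix $S_0$ by

$$x^TS_0x=\sum_{i=1}^m\Big[q(x_{h_i}-x_{s_i})^2+r(x_{h_i}-x_{t_i})^2\Big]+\sum_{i=1}^{m-1}(x_{t_i}-x_{h_{i+1}})^2+\varepsilon x_{t_m}^2 .$$

Let $Y$ be diagonal, with entry $y$ at each $h_i$ and 1 elsewhere. Put

$$S(m,\varepsilon)=Y^{-1}S_0Y^{-1}.$$

This is a Stieltjes matrix. Its graph is the path $h_1,t_1,\dots,h_m,t_m$ with a leaf $s_i$ attached to each $h_i$.

**Lemma 2.** *The matrix $S=S(m,\varepsilon)$ is admissible with margin $\min\{qy,r^\nu/y\}$, and*

$$\|S\|\le4,\qquad\|S^{-1}\|\le C\Big(m^2+\frac m\varepsilon\Big),\qquad\lambda_{\max}(GS)\ge\frac{cm}\varepsilon,\qquad\lambda_{\min}(GS)\le\frac{C\varepsilon}{m^3}.$$

*Moreover, $\lambda_{\min}(GS)$ is continuous in $\varepsilon$, and at $\varepsilon=1$ it is at least $c_1m^{-4}$, where $c_1>0$ depends only on $\tau$.*

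**Proof.** We first find the exact factors. The identity

$$q(h-s)^2+r(h-t)^2=(h-qs-rt)^2+qr(s-t)^2$$

shows that $S_0=L_0P_0L_0^T$, where

$$L_0e_{h_i}=e_{h_i}-qe_{s_i}-re_{t_i},\qquad L_0e_{s_i}=e_{s_i}-e_{t_i},\qquad L_0e_{t_i}=e_{t_i}-e_{h_{i+1}},$$

with $e_{h_{m+1}}=0$. The entries of $P_0$ at $h_i,s_i,t_i$ are $1,qr,1$, except that the last one is $\varepsilon$. The exact factors of $S$ are $L=Y^{-1}L_0Y$ and $P=Y^{-2}P_0$. The nonzero multipliers have moduli $qy,\ ry,\ 1,\ 1/y$, all larger than $\tau$.

Now apply step 3 with these multipliers. Below the diagonal, each column $u$ of $W$ satisfies

$$u_{s_i}=\operatorname{drop}(qy\,u_{h_i}),\qquad u_{t_i}=\operatorname{drop}(ry\,u_{h_i}+u_{s_i}),\qquad u_{h_{i+1}}=\operatorname{drop}(u_{t_i}/y).$$

By (7), the columns are as follows, where indices beyond $m$ are ignored.

* In column $h_k$, the entries at $h_i,s_i,t_i$ are $1,qy,y$ for every $i\ge k$. Nothing is dropped.
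* In column $s_k$ or $t_k$, the entry at $t_k$ is 1. For $l=0,\dots,\nu$, the value $r^l/y$ is kept at $h_{k+l+1}$ and the value $qr^l$ is dropped at $s_{k+l+1}$. The value $r^{l+1}$ at $t_{k+l+1}$ is kept for $l<\nu$ and dropped for $l=\nu$. All later entries vanish.

Lemma 1 requires exact entries only in positions $(s_i,h_i)$, $(t_i,h_i)$ and $(h_{i+1},t_i)$. These are exact, so $S$ is admissible with the stated margin.

The matrix $F$ in (4) consists of the dropped values just listed. It is nonnegative, and its rows and columns indexed by the $h_i$ vanish. Since $\sum_{l=0}^\nu qr^l+r^{\nu+1}=1$, its column sums are at most 1. The sums of columns $s_k$ and $t_k$ equal 1 when $k+\nu+1\le m$.

Put $W_0=YWY^{-1}$. As $Y$ commutes with $F$, we have $L_0W_0=I-F$, and (6) becomes

$$X=P_0^{-1/2}W_0L_0P_0^{1/2},\qquad X^{-1}=P_0^{-1/2}L_0^{-1}(I-F)^{-1}L_0P_0^{1/2}.\tag{8}$$

Only $P_0$ depends on $\varepsilon$, which proves continuity.

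For $k\le m-\nu-1$, the last row of $W_0$ has entries $1,0,0$ at $h_k,s_k,t_k$. Hence $X_{t_m,h_k}=\varepsilon^{-1/2}$, and

$$\|X\|^2\ge(m-\nu-1)/\varepsilon\ge cm/\varepsilon.$$

Next we estimate the last row of $X^{-1}$. Let $\mathbf 1$ be the vector of ones. Since $\mathbf 1^TL_0=e_{t_m}^T$, the last row of $L_0^{-1}$ is $\mathbf 1^T$. Put $g^T=\mathbf 1^T(I-F)^{-1}$, so that $g=\mathbf 1+F^Tg$ and $g\ge\mathbf 1$. Then

$$g_{h_k}=1,\qquad \min\{g_{s_k},g_{t_k}\}\ge\frac{m-k+1}{\nu+1}.$$

The inequality is clear for $k\ge m-\nu$. For smaller $k$, columns $s_k$ and $t_k$ of $F$ have sum 1 and are supported on the $s_i,t_i$ with $k<i\le k+\nu+1$. Downward induction then gives the lower bound $1+(m-k-\nu)/(\nu+1)$, as required.

By (8), $(X^{-1})_{t_m,h_k}=\varepsilon^{-1/2}(1-qg_{s_k}-rg_{t_k})$. Therefore

$$\|X^{-1}\|^2\ge\frac1{\varepsilon(\nu+1)^2}\sum_{k=1}^{m-\nu}(m-k-\nu)^2\ge\frac{cm^3}\varepsilon .$$

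It remains to bound the norms from above. Suppose that $Q\ge0$ is strictly lower triangular with column sums at most 1. Then the entries of $H=(I-Q)^{-1}$ lie in $[0,1]$, by $H=I+HQ$ and downward induction on the column index. This applies to both $L_0^{-1}$ and $(I-F)^{-1}$, so each has norm at most $3m$. For $\varepsilon=1$, (8) now gives $\|X^{-1}\|^2\le Cm^4$. Also,

$$\|S^{-1}\|\le y^2\|P_0^{-1/2}L_0^{-1}\|_F^2\le C(m^2+m/\varepsilon).$$

Finally, $S_0$ is diagonally dominant with diagonal entries at most 2, so $\|S\|\le\|S_0\|\le4$. $\square$

Threshold dropping depends on scaling, and one might hope that scaling to unit diagonal excludes such examples. The next lemma shows that it does not.

**Lemma 3.** *Let $S$ be admissible with margin $\tau'$, and let $G_S$ be its approximate inverse. There is a Stieltjes matrix $A$ with unit diagonal such that*

$$M=A,\qquad\kappa(A)\le\frac{8\,\kappa(S)}{1-\tau/\tau'},$$

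*and $GA$ is similar to $I\oplus G_SS$. The graph of $A$ is that of $S$ with a leaf attached to every vertex.*

**Proof.** Let $S$ have order $n$. Put $\sigma=(1-\tau/\tau')/\|S\|$ and $E=\operatorname{diag}\big(\sqrt{1-\sigma S_{kk}}\big)$. Then $\tau/\tau'<E_{kk}<1$. Define

$$R=\begin{pmatrix}I&0\\-E&I\end{pmatrix},\qquad A=R(I\oplus\sigma S)R^T=\begin{pmatrix}I&-E\\-E&\sigma S+E^2\end{pmatrix}.$$

This is a Stieltjes matrix with unit diagonal, so $\|A\|\le2$. Since $\|R^{-1}\|\le2$ and $\sigma\|S\|<1$, we have $\|A^{-1}\|\le4\sigma^{-1}\|S^{-1}\|$. The bound on $\kappa(A)$ follows.

Let $L_S,P_S,W_S$ be the factors computed for $S$. We claim that those computed for $A$ are

$$L=R(I\oplus L_S),\qquad P=I\oplus\sigma P_S,\qquad W=\begin{pmatrix}I&0\\W_SE&W_S\end{pmatrix}=(I\oplus W_S)R^{-1}.$$

The first $n$ rows are immediate. In row $n+j$, the only nonzero multiplier from the first block is $-E_{jj}$, and it is kept. For every row vector $w$ and every $i$,

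$$(wE,\ w)\,A_{*,n+i}=\sigma\,wS_{*i}.\tag{9}$$

Inductively, then, the remaining multipliers are those for $S$, and the pivots are multiplied by $\sigma$. Each value tested in column $k$ of the lower left block of $W$ is $E_{kk}$ times the corresponding value for $S$. Since $E_{kk}<1$ and $E_{kk}\tau'>\tau$, the dropping decisions agree. This proves the claim.

It follows that $M=A$ and $GA=R^{-T}(I\oplus G_SS)R^T$. $\square$

**Theorem 2.** *Let $0<\tau<1/2$. For every $m\ge\nu+2$ there is a Stieltjes matrix $A$ of order $6m$ with unit diagonal, whose graph is a tree of maximum degree 4, such that $M=A$ and*

$$\kappa(A)\le Cm^2,\qquad\lambda_{\max}(GA)\ge cm^2,\qquad\lambda_{\min}(GA)\le Cm^{-4}.$$

*In particular, $\kappa(GA)\ge c\,\kappa(A)^3$, and $\kappa(A)\to\infty$ as $m\to\infty$.*

**Proof.** Apply Lemmas 2 and 3 with $\varepsilon=1/m$. Since $\kappa(GA)\ge cm^6$, Corollary 1 also gives $\kappa(A)\ge cm^2$. $\square$

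Here $\delta$ has order $m^{-2}$, so both bounds of Theorem 1 are attained up to constants. A large condition number may still be harmless for CG if it comes from a few isolated eigenvalues. To obtain a bound on iterations, we show that an eigenvalue can be placed at any prescribed point.

**Lemma 4.** *There is a margin, depending only on $\tau$, with the following property. For every $\lambda>0$ there is an admissible $S$ with this margin such that $\lambda$ is an eigenvalue of $GS$ and*

$$\|S\|\le C,\qquad\|S^{-1}\|\le C\max\{\lambda,\lambda^{-1/2}\}.$$

**Proof.** Put $\lambda_*=c_1(\nu+2)^{-4}$. If $\lambda\le\lambda_*$, take $m=\lfloor(c_1/\lambda)^{1/4}\rfloor\ge\nu+2$ and $S=S(m,\varepsilon)$. By Lemma 2, $\lambda_{\min}(GS)$ is at least $\lambda$ at $\varepsilon=1$ and tends to zero with $\varepsilon$. So it equals $\lambda$ for some $\varepsilon$. For this value, $\lambda\le C\varepsilon/m^3$, and hence

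$$m^2+\frac m\varepsilon\le m^2+\frac C{\lambda m^2}\le C\lambda^{-1/2}.$$

Now let $\lambda>\lambda_*$. Put $a=\tau^{2/3}$, so that $a^2<\tau<a$. Let $J$ have ones on the first subdiagonal and zeros elsewhere. For any positive diagonal $P$, the tridiagonal matrix $S=(I-aJ)P(I-aJ)^T$ is Stieltjes. By Lemma 1 it is admissible with margin $a$, and $W=I+aJ$. Thus $WL=I-a^2J^2$, and the only off-diagonal entries of $X$ are

$$X_{k+2,k}=-a^2\sqrt{p_k/p_{k+2}}.$$

Consequently $X$ splits into its odd and even parts. Denote the odd part by $X_o$.

If $|\lambda-1|\ge1/2$, take $P=\operatorname{diag}(1,1,a^4/\xi^2)$ with $\xi=|\lambda-1|/\sqrt\lambda$. Then $X_oX_o^T$ has trace $2+\xi^2$ and determinant 1, so $\lambda$ is one of its eigenvalues. The norm bounds follow from $1/6\le\xi^2\le\max\{\lambda,1/\lambda_*\}$.

If $|\lambda-1|<1/2$, take $P=\operatorname{diag}(1,1,a^4,1,a^8/\xi^2,1,a^{12}/\xi^2)$. The subdiagonal of $X_o$ is $(-1,-\xi,-1)$, and

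$$\det(X_oX_o^T-\lambda I)=(\lambda^2-3\lambda+1)^2-\xi^2\lambda(2-\lambda)^2 .$$

Choose $\xi>0$ to make this zero. For $\lambda\in[1/2,3/2]$, this $\xi$ is bounded above and bounded away from zero, so the norm bounds hold. $\square$

**Theorem 3.** *Let $0<\tau<1/2$. For every $K\ge C$ and every $k\ge1$ there is a system (1), with a Stieltjes matrix $A$ of unit diagonal, $\kappa(A)\le K$ and $M=A$, for which CG with preconditioner $G$ and initial guess zero satisfies*

$$\|x-x_k\|_A\ge\exp\big(-CkK^{-3/2}\big)\,\|x\|_A .$$

**Proof.** Let $\omega\ge2$. Let $\lambda_0,\dots,\lambda_k$ be the extremal points of the Chebyshev polynomial $T_k$, transferred to $[\omega^{-2},\omega]$. Form the direct sum of the matrices that Lemma 4 gives for these points, and apply Lemma 3. We obtain a matrix $A$ with $\kappa(A)\le C_2\omega$, where $C_2$ depends only on $\tau$, and each $\lambda_i$ is an eigenvalue of $GA$. Set $\omega=K/C_2$.

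We choose the right-hand side as in Greenbaum [6]. Let $\ell_i$ be the value at zero of the Lagrange basis polynomial for the node $\lambda_i$. The $\ell_i$ alternate in sign, so interpolating the transferred Chebyshev polynomial gives

$$\Lambda:=\sum_i|\ell_i|=T_k\Big(\frac{\omega^3+1}{\omega^3-1}\Big)\le\Big(\frac{\omega^{3/2}+1}{\omega^{3/2}-1}\Big)^k\le\exp(4k\omega^{-3/2}).$$

The matrix $GA$ is self-adjoint in the $A$-inner product. Let $v_i$ be $A$-orthonormal eigenvectors for the $\lambda_i$. Take $x=\sum_i(|\ell_i|/\Lambda)^{1/2}v_i$ and $b=Ax$, so that $\|x\|_A=1$.

We have $x-x_k=\psi(GA)x$ for a polynomial $\psi$ of degree at most $k$ with $\psi(0)=1$. By the Cauchy–Schwarz inequality,

$$1=\Big(\sum_i\ell_i\psi(\lambda_i)\Big)^2\le\Lambda\sum_i|\ell_i|\psi(\lambda_i)^2=\Lambda^2\|x-x_k\|_A^2 .\qquad\square$$

Corollary 1 and the usual Chebyshev estimate give the matching upper bound. Thus, for fixed $\tau\in(0,1/2)$ and Stieltjes matrices with $\kappa(A)\le K$, where $K\ge C$, the worst-case number of iterations needed to reduce the error by a factor $\gamma\le1/2$ has order $K^{3/2}\log(1/\gamma)$.

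## 5. Stagnation of GMRES for nonsymmetric M-matrices

Without symmetry, different entries may be dropped from $W$ and $Z^T$. The eigenvalues of $GA$ can then surround the origin.

**Theorem 4.** *For every $0<\tau<1$ there is a constant $c>0$ with the following property. For each $m\ge1$ there are a tridiagonal M-matrix $A$ of order $n=10m$ and a real vector $b\ne0$ such that*

$$M=A,\qquad x^TAx\ge c\,\|A\|\,\|x\|^2\quad\text{for all }x\in\mathbb R^n,\tag{10}$$

*and GMRES with right preconditioner $G$ and initial guess zero gives $x_k=0$ for every $k<n/5$.*

**Proof.** Let $1<\eta<\tau^{-1/2}$, $a=\sqrt{\tau/\eta}$ and $0\le\varphi\le\pi$. Define the $5\times5$ matrix $A_\varphi=LPU$, where $L$ and $U$ are unit bidiagonal, with

$$\text{subdiagonal of }L:\ -(\eta^2,1,a,a),\qquad\text{superdiagonal of }U:\ -(\eta^{-2},\eta^2,a,a),$$

$$P=\operatorname{diag}\big((3-2\cos\varphi)/\eta^2,\ 1,\ 1,\ 1,\ a^4\big).$$

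It is tridiagonal with nonpositive off-diagonal entries and nonnegative inverse, so it is an M-matrix. At $\eta=1$ we would have $U=L^T$, and $A_\varphi$ would be symmetric positive definite for all $\varphi$. By compactness, we can fix $\eta>1$ so that the symmetric parts of the $A_\varphi$ are uniformly positive definite. Their norms are uniformly bounded. Hence the inequality in (10) holds, with one constant, for every direct sum of these blocks.

In the leading $4\times4$ parts of $L^{-1}$ and $U^{-1}$, each nonzero entry is at least $\min\{a,\eta^{-2}\}>\tau$. The last row of $L^{-1}$ and the last column of $U^{-1}$ are

$$(\tau\eta,\ \tau/\eta,\ \tau/\eta,\ a,\ 1)\qquad\text{and}\qquad(\tau/\eta,\ \tau\eta,\ \tau/\eta,\ a,\ 1)^T .$$

Exactly the four entries $\tau/\eta=a^2$ are dropped. By Lemma 1 the computed ILU factors are exact, and

$$W=L^{-1}-e_5f^T,\qquad Z=U^{-1}-ge_5^T,\qquad f=a^2(e_2+e_3),\quad g=a^2(e_1+e_3).$$

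With $G_\varphi=ZDW$, it follows that

$$U(G_\varphi A_\varphi)U^{-1}=(UZ)(DWLP)=(I-ue_5^T)(I-e_5v^T),$$

where $u=Ug$, $v^T=f^TLP/p_5$ and $u_5=v_5=0$. This matrix has determinant 1 and differs from $I$ by a matrix of rank at most 2. So three eigenvalues equal 1. The other two have product 1 and sum

$$2+v^Tu=2+(e_2+e_3)^TA_\varphi(e_1+e_3)=2-\eta^2p_1-\eta^2+(1+\eta^2)=2\cos\varphi .$$

They are therefore $e^{\pm\mathrm i\varphi}$. The matrix $A_\varphi G_\varphi$ has the same eigenvalues.

We now use the familiar fact that equally spaced eigenvalues on the unit circle can stall GMRES; see [12]. For $j=1,\dots,m$, put $\varphi_j=(2j-1)\pi/(2m)$. Let $y_j\in\mathbb C^5$ be a unit eigenvector of $A_{\varphi_j}G_{\varphi_j}$ for $e^{\mathrm i\varphi_j}$, and take

$$A=\bigoplus_{j=1}^m(A_{\varphi_j}\oplus A_{\varphi_j}),\qquad b=\bigoplus_{j=1}^m(\operatorname{Re}y_j\oplus\operatorname{Im}y_j).$$

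Then $\|b\|^2=m$. For a real polynomial $\psi(\zeta)=1+\sum_{l=1}^{2m-1}\psi_l\zeta^l$,

$$\|\psi(AG)b\|^2=\sum_{j=1}^m|\psi(e^{\mathrm i\varphi_j})|^2=\frac12\sum_{\zeta^{2m}=-1}|\psi(\zeta)|^2=m\Big(1+\sum_l\psi_l^2\Big).$$

The unique minimizer is $\psi=1$. Hence $x_k=0$ for $k<2m=n/5$. $\square$

By (10), $\kappa(A)\le1/c$. Moreover, by the bound of Eisenstat, Elman and Schultz [5], unpreconditioned GMRES with any restart length satisfies $\|b-Ax_k\|\le(1-c^2)^{k/2}\|b\|$ on these systems. With the preconditioner $G$, however, GMRES with restart length below $n/5$ never leaves the initial guess. For GMRES(50), order $n=260$ is enough.

**Remark 1.** Both variants in Section 2 produce the same factors as Algorithm 1 on our examples.

First consider dropping after each term. In the tridiagonal examples, each entry in step 3 has at most one nonzero term. In $S(m,\varepsilon)$, two terms occur only in positions $(t_i,h_k)$, and the partial sums $ry$ and $y$ both exceed the margin.

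For AINV we must also check the multipliers. In these matrices each vertex $j>1$ has exactly one earlier neighbour $k$. The partial sums remain $e_j^T$ and $e_j$ until $i=k$, so the multipliers up to that index are exact. We have $k=j-1$ unless $j$ is some $t_l$. In that case the one remaining multiplier is $-d_{s_l}L_{t_l,h_l}S_{h_l,s_l}$, which is also exact. The pivots are exact whether they are computed as $w_jA_{*j}$ or as $A_{j*}z_j$, by the proof of Lemma 1.

Finally, (9) holds for every $w$, and hence for partial sums. So Lemma 3 applies to both variants.

## 6. Conclusion

For Stieltjes matrices, the existence theory of FFAPINV and AINV can be strengthened to $\kappa(GA)\le30\,\kappa(A)^3$. For each fixed tolerance below $1/2$, neither this exponent nor the resulting order of the CG iteration bound can be lowered. For nonsymmetric M-matrices, the approximate inverse can make GMRES stagnate for a number of steps proportional to the order, although the unpreconditioned method converges at a fixed rate. In all these examples ILUFF solves the system in one step, which gives a theoretical reason to keep the multipliers, as proposed in [13].

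The constants in the lower bounds depend on $\tau$, and the examples rely on the given ordering. We have not treated the stabilized pivots $z_j^TAz_j$, which are available for positive definite matrices [1, 13]. The sharp exponent for that choice is not determined here.
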